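\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Dynamic attractors of nearly balanced\\ threshold-linear networks on tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
A combinatorial threshold-linear network can have a single fixed point and yet several coexisting attractors. We ask what feature of the graph selects them, and give an answer for all tournaments in the limit where the synaptic parameters are legal and $\delta/\varepsilon\to1$. In this limit the activity concentrates on the support of the optimal strategy of the tournament game. There it rotates, while slowly climbing an explicit quadratic form on an explicit convex body. Every trajectory ends near a component of the critical set, and every component consisting of local maxima yields an attracting set. For the cyclic tournament on a prime number $n$ of nodes we obtain $(n-1)/2$ stable limit cycles, one per Fourier mode. For $n=7$, one of them fires in a sequence that runs against the edges at every step. We also construct regular tournaments with one fixed point and at least $3^{n/7}$ disjoint attracting sets, and others whose attracting sets approximate tori of arbitrarily high dimension. How close $\delta/\varepsilon$ must be to $1$ depends on the graph, and is not estimated.

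\tableofcontents

\section{Introduction}

A neural circuit can often produce more than one rhythm with the same connections. One would like to read these rhythms off the wiring diagram. Combinatorial threshold-linear networks (CTLNs), introduced by Morrison, Degeratu, Itskov and Curto \cite{MDIC}, are a natural setting for this problem, since up to scaling they are determined by a directed graph and two parameters, $\varepsilon$ and $\delta$.

Most theorems about CTLNs concern fixed points. Oriented graphs without sinks have no stable ones \cite{MDIC}, fixed point supports obey many graph rules \cite{CGM}, and stable supports need not be cliques \cite{Gen}. Dynamic attractors have been harder to reach. Bel, Cobiaga, Reartes and Rotstein \cite{BCRR} established periodic solutions for networks built on a directed cycle. For general graphs the main tool is a heuristic, well supported by simulations, which matches attractors with certain minimal unstable fixed points \cite{PMMC}.

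Two simulations in \cite[Section 4.2]{MDIC} do not fit this picture. Both use cyclically symmetric tournaments, and both have one fixed point but two attractors. On five nodes a limit cycle coexists with the ``Gaudi attractor,'' and on seven nodes a limit cycle coexists with a torus. The Gaudi attractor was found at the unusual parameters $\varepsilon=0.1$, $\delta=0.12$, which are nearly equal. This suggests a question. \emph{When a tournament network has only one fixed point, what selects its attractors, and can they be computed from the graph when $\delta/\varepsilon$ is close to $1$?}

We show that in this limit the attractors are selected by a finite-dimensional optimization problem. To each tournament we attach a convex body $\Z$ and a quadratic form $Q$. Theorem~\ref{thm:avg} says that the dynamics become a linear rotation combined with slow gradient ascent of $Q$ on $\Z$. Theorem~\ref{thm:peaks} gives the consequences for infinite time: there is one fixed point, every trajectory ends near the critical set of $Q$, and each \emph{peak} of $Q$ carries an attracting set. When the rotation is nonresonant and $Q$ is positive definite, the peaks correspond to vertices of a polytope (Corollary~\ref{cor:polytope}). For almost all circulant tournaments of prime order $n$, Theorem~\ref{thm:waves} shows that these attracting sets are $(n-1)/2$ stable limit cycles, and identifies large parts of their basins. Theorem~\ref{thm:many} uses the rule to build networks with exponentially many attracting sets.

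Several ingredients have precedents. Retnaraj et al.\ \cite{RBDBC} obtain projected dynamical systems as limits of linear-threshold networks, in order to study convergence to equilibrium. Our leading-order system is the projection dynamic of a zero-sum game, for which distance to equilibrium is a known Lyapunov function \cite{SDL}. Contraction semigroups are known to act isometrically on their limit sets \cite{DS}, and the tournament game has been used to predict surviving species in ecology \cite{AL}. At leading order, however, there is a continuum of neutral rotations and none is preferred. Our contribution is the next order, where the selection takes place. The thresholds act through brief, irregularly timed events, and we average them using inequalities between pairs of trajectories, without following the sequence of linear chambers.

\section{Preliminaries}\label{sec:prelim}

The CTLN of a simple directed graph $G$ on $n$ nodes is
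\begin{equation}\label{eq:ctln}
\dot x=-x+[Wx+\theta\one]_+,\qquad
W_{ij}=\begin{cases}0&i=j,\\-1+\varepsilon&j\to i,\\-1-\delta&\text{otherwise.}\end{cases}
\end{equation}
The parameters are \emph{legal} if $\theta,\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$. We always assume this. We rescale $x$ so that $\theta=1$, and work in the forward-invariant orthant $x\ge0$. An \emph{attracting set} is a nonempty compact invariant set that uniformly attracts one of its neighborhoods in the orthant. A \emph{stable limit cycle} is a nonconstant periodic orbit that is an attracting set. The Euclidean norm is $|\cdot|$.

\subsection{Tournaments and nearly balanced parameters}

From now on $G$ is a \emph{tournament}, so each pair of nodes is joined by exactly one edge. We also assume that $G$ has no sink, which excludes only the trivial case $V=0$ below. Define a skew-symmetric matrix $K$ by $K_{ij}=1$ if $j\to i$, and put
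\[
\kappa=\frac{\delta+\varepsilon}2,\qquad \gamma=\frac{\delta-\varepsilon}2,\qquad
\eta=\frac\gamma\kappa,\qquad \mu=\frac{\kappa^2}\gamma=\frac\kappa\eta .
\]
Then
\begin{equation}\label{eq:W}
-I+W=-(1+\gamma)\one\one^T+\kappa K+\gamma I .
\end{equation}
The legal range is $0<\eta<1$, $0<\mu<2/(1-\eta^2)$. In particular, for $\eta\le1/2$ we have
\begin{equation}\label{eq:scales}
\kappa\le3\eta,\qquad \kappa^2\le3\gamma .
\end{equation}
As $\delta/\varepsilon\to1$, the three terms of \eqref{eq:W} therefore act on three separate time scales.

\begin{definition}
Fix $\mu_0\in[0,2]$. A statement holds for \emph{nearly balanced parameters} if it holds for all legal parameters with $\eta+|\mu-\mu_0|$ below a positive threshold. The threshold may depend on $G$, $\mu_0$, and any other quantities fixed beforehand. A \emph{balanced sequence} is a sequence of legal parameters with $\eta\to0$ and $\mu\to\mu_0$.
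\end{definition}

Every sequence of legal parameters with $\delta/\varepsilon\to1$ has a balanced subsequence, for some $\mu_0$. Write $\Sigma=\one^Tx$ for the total activity, and let
\[
X=\{x\ge0:\ |\Sigma-1|\le3\kappa\}.
\]
The next lemma is a version of the familiar bounds on total activity (see \cite{Lie}).

\begin{lemma}\label{lem:slab}
Let $\kappa\le1/n$. Then $\dot\Sigma\ge\kappa$ when $\Sigma\le1-3\kappa$, and $\dot\Sigma\le-\kappa$ when $\Sigma\ge1+3\kappa$. Hence every trajectory enters $X$ and stays there.
\end{lemma}

\begin{proof}
We have $\dot x_i=\max(-x_i,h_i)$, where $h=(-I+W)x+\one$ satisfies
$1-(1+2\kappa)\Sigma\le h_i\le1-(1-\kappa)\Sigma$.
In the first case all $h_i\ge\kappa$. In the second all $h_i\le-\kappa$, so no coordinate increases and the largest one decreases at rate at least $\kappa$.
\end{proof}

\subsection{The tournament game and its rotations}

We use the following theorem of Fisher and Ryan \cite{FRy} and of Laffond, Laslier and Le Breton \cite{LLL}. There is a unique probability vector $p$ with $Kp\le0$. Its support $\sigma$, called the \emph{bipartisan set}, has odd size $2m+1$. Moreover $(Kp)_i=0$ for $i\in\sigma$, and $(Kp)_i<0$ for $i\notin\sigma$. Since $G$ has no sink, $m\ge1$.

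Let $V$ be the space of vectors supported on $\sigma$ with sum zero, and let $P$ be the orthogonal projection onto $V$. For $z\in V$ define
\[
Az=PKz,\qquad \lambda(z)=\frac1{|\sigma|}\sum_{i\in\sigma}(Kz)_i,\qquad
f_i(z)=\begin{cases}p_i+z_i&i\in\sigma,\\ \lambda(z)-(K(p+z))_i&i\notin\sigma.\end{cases}
\]
Note that $f_i(0)>0$ for all $i$. The skew-symmetric operator $A$ is invertible. Indeed, if $Az=0$, then $Kz$ is constant on $\sigma$, with value $\ip p{Kz}=-\ip{Kp}z=0$. Then $p+sz$ is a probability vector with $K(p+sz)\le0$ for small $s$, and uniqueness gives $z=0$.

The eigenvalues of $A$ are thus $\pm\ii\omega_1,\dots,\pm\ii\omega_m$, with \emph{frequencies} $\omega_k>0$. The closure $\TT$ of $\{e^{\tau A}:\tau\in\RR\}$ is a torus of rotations of $V$, with Haar probability measure $dR$. Our two main objects are
\begin{equation}\label{eq:ZQ}
\begin{gathered}
\Z=\{z\in V:\ f_i(Rz)\ge0\text{ for all }i\text{ and all }R\in\TT\},\\
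Q(z)=|z|^2-\mu_0\int_\TT\lambda(Rz)^2\,dR .
\end{gathered}
\end{equation}
The set $\Z$ is a compact convex neighborhood of $0$ in $V$. Its inequalities can be read as ``on'' and ``off'' conditions imposed along a whole rotation. Both $\Z$ and $Q$ are $\TT$-invariant. Write $Q(z)=\ip z{Hz}$ with $H$ symmetric. Then $H$ commutes with $\TT$, and $I-H$ is positive semidefinite.

If $G$ is \emph{regular}, meaning that $K\one=0$, then $p=\one/n$, $\lambda=0$ and $Q(z)=|z|^2$. Nothing then depends on $\mu_0$, and by compactness of $[0,2]$ all our results hold as soon as $\eta$ is small enough.

\subsection{Peaks and the averaged flow}

Let $N(z)=\{\nu\in V:\ip\nu{c-z}\le0\text{ for all }c\in\Z\}$ be the normal cone at $z\in\Z$. The point $z$ is \emph{critical} if $Hz\in N(z)$. A \emph{critical component} is a connected component of the set of critical points.

\begin{definition}
A \emph{peak} is a critical component all of whose points are local maxima of $Q$ on $\Z$.
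\end{definition}

\begin{lemma}\label{lem:finite}
There are finitely many critical components. Each is compact and $\TT$-invariant, and $Q$ is constant on it. In particular, each connected component of the set of global maxima is a peak.
\end{lemma}

\begin{proof}
The compact linear group $\TT$ is real algebraic, so $\Z$ and the critical set are compact semialgebraic sets. The latter has finitely many components, each connected by continuous paths that are $C^1$ outside a finite set. On such a path, $s\mapsto\ip{Hz(s_0)}{z(s)}$ is maximal at $s=s_0$, so $Q(z(s))$ has derivative zero. The components are invariant because $\TT$ is connected. The last claim follows because local maxima are critical.
\end{proof}

The \emph{averaged flow} $\Phi_s$ is defined by
\begin{equation}\label{eq:flow}
\frac{dz}{ds}\in Hz-N(z).
\end{equation}
By the standard theory of such inclusions \cite[Chapter III]{Bre}, each initial point in $\Z$ has a unique Lipschitz solution, and $\Phi$ is a continuous semiflow on $\Z$. For almost every $s$, the velocity is the projection of $Hz$ onto the tangent cone. Hence $dQ/ds=2|dz/ds|^2$, and $Q(\Phi_sz)>Q(z)$ for $s>0$ unless $z$ is critical.

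\section{Mathematical results}\label{sec:results}

We begin with two theorems that hold for every tournament without a sink and every $\mu_0\in[0,2]$. We then specialize to symmetric tournaments. All proofs are in Section~\ref{sec:proofs}.

\subsection{Averaging}

On the time scale $1/\kappa$, the activity falls onto $p+\Z$ and rotates. On the longer scale $1/\gamma$, it follows the averaged flow.

\begin{theorem}[averaging]\label{thm:avg}
For all $\rho,T>0$ there are $L,\beta>0$ such that, for nearly balanced parameters, every trajectory with $x(0)\in X$ has the following properties.
\begin{itemize}
\item[(i)] $\dist(x(t),p+\Z)\le\rho$ for all $t\ge L/\kappa$.
\item[(ii)] If $z\in\Z$ and $|x(0)-p-z|\le\beta$, then
\[
\big|x(t)-p-e^{\kappa tA}\,\Phi_{\gamma t}(z)\big|\le\rho\qquad\text{for }0\le t\le T/\gamma .
\]
\end{itemize}
\end{theorem}

\subsection{Peaks and attracting sets}

\begin{theorem}[peak rule]\label{thm:peaks}
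There is $\rho_0>0$ such that, for every $\rho\in(0,\rho_0)$, the following hold for nearly balanced parameters.
\begin{itemize}
\item[(i)] The network has exactly one fixed point, and its support is $\sigma$. On every trajectory, the neurons outside $\sigma$ eventually stay below $\rho$, and the time average $t^{-1}\int_0^tx$ eventually stays within $\rho$ of $p$.
\item[(ii)] For every peak $\Lambda$ there is an attracting set $\A_\Lambda$ within $\rho$ of $p+\Lambda$. It attracts all points of $X$ within $\rho_0$ of $p+\Lambda$. Different peaks give disjoint sets.
\item[(iii)] The $\omega$-limit set of every trajectory lies within $\rho$ of $p+\Lambda$ for some critical component $\Lambda$. It also passes within $\rho$ of every point of $p+\TT z$, for some $z\in\Lambda$.
\item[(iv)] If a critical component $\Lambda$ is not a peak, then some trajectory starting in $X$ within $\rho$ of $p+\Lambda$ has its $\omega$-limit set within $\rho$ of $p+\Lambda'$, where $\Lambda'$ is a critical component with $Q(\Lambda')>Q(\Lambda)$.
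\end{itemize}
\end{theorem}

Thus the peaks are exactly the critical components that trap a neighborhood of fixed radius in $X$ as $\eta\to0$. We do not rule out further attractors, with smaller basins, near the other components.

Without resonances the rule is a finite computation. Suppose that the frequencies are linearly independent over $\QQ$, and let $V_1,\dots,V_m$ be the invariant planes of $A$. Let $a_{ik}$ and $\lambda_k$ be the norms of the linear forms $f_i-f_i(0)$ and $\lambda$ on $V_k$. Let $r_k$ denote the length of the component of $z$ in $V_k$, and put
\[
\Pi=\Big\{r\in\RR^m_{\ge0}:\ \sum_ka_{ik}r_k\le f_i(0)\text{ for all }i\Big\},\qquad w_k=1-\frac{\mu_0\lambda_k^2}2 .
\]

\begin{corollary}\label{cor:polytope}
Suppose the frequencies are linearly independent over $\QQ$ and all $w_k>0$. Then the peaks are the fibers of $z\mapsto r$ over those vertices of $\Pi$ at which $\sum_kw_kr_k^2$ has a local maximum. A vertex with $d$ nonzero coordinates gives a $d$-dimensional torus. If also all $a_{ik}>0$, then there are at least $m$ peaks.
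\end{corollary}

The condition $w_k>0$ is automatic when $G$ is regular or $\mu_0=0$.

\subsection{Limit cycles of cyclically symmetric tournaments}

Let $n=2m+1$ be prime, and let $S\subset\ZZ_n\setminus\{0\}$ contain exactly one element of each pair $\pm s$. The \emph{circulant tournament} of $S$ has edges $j\to j+s$ for $s\in S$. The choice $S=\{1,\dots,m\}$ gives the \emph{cyclic tournament} $G_n$. Here it is convenient to index the frequencies by residues. With $\zeta=e^{2\pi\ii/n}$, put
\[
\omega_k=2\sum_{s\in S}\sin\frac{2\pi sk}n,\qquad \M=\{k\in\ZZ_n:\omega_k>0\},\qquad \hat x_k=2\sum_jx_j\zeta^{jk}.
\]
Since $\omega_{-k}=-\omega_k\ne0$ for $k\ne0$, the set $\M$ has $m$ elements. We write $k^{-1}$ for the inverse modulo $n$.

\begin{theorem}[traveling waves]\label{thm:waves}
Let $n$ be an odd prime, and suppose that
\begin{equation}\label{eq:char}
\sum_{s\in S}\chi(s)\ne0\quad\text{for every odd Dirichlet character $\chi$ modulo $n$.}
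\end{equation}
Given $\rho>0$, the following hold for all legal parameters with $\eta$ small enough, and for every $k\in\M$.
\begin{itemize}
\item[(i)] The network has a stable limit cycle whose period $T_k$ satisfies $|\kappa\omega_kT_k-2\pi|\le\rho$. On this cycle, for a suitable origin of time,
\[
x_{j+k^{-1}}\Big(t+\frac{T_k}n\Big)=x_j(t),\qquad
\Big|x_j(t)-\frac1n\Big(1+\cos2\pi\Big(\frac t{T_k}-\frac{jk}n\Big)\Big)\Big|\le\rho .
\]
\item[(ii)] This cycle attracts every $x\in X$ such that $0<\sum_{l\in\M}|\hat x_l|\le1$ and $|\hat x_k|\ge(1+\rho)|\hat x_l|$ for all $l\in\M\setminus\{k\}$.
\end{itemize}
Condition \eqref{eq:char} holds for $G_n$ for every odd prime $n$. The proportion of sets $S$ for which it holds tends to $1$ as $n\to\infty$.
\end{theorem}

The network therefore runs a winner-take-all competition between Fourier modes. By (ii), each of its $m$ waves is reached by arbitrarily small perturbations of the unique fixed point.

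Our last result combines such competitions. The tournament $G_a[G_b]$ is obtained from $G_a$ by replacing each node with a copy of $G_b$, and each edge with all $b^2$ edges between the two copies. It is regular.

\begin{theorem}\label{thm:many}
Let $a\ne b$ be odd primes and $\rho>0$. For all legal parameters with $\eta$ small enough, the CTLN of $G_a[G_b]$ has one fixed point and at least $\big(\frac{b-1}2\big)^a$ disjoint attracting sets. If $b>2a$, then one of these sets, and every $\omega$-limit set inside it, is within Hausdorff distance $\rho$ of a fixed $a$-dimensional torus.
\end{theorem}

\section{Examples}\label{sec:examples}

The examples below are computed from the theorems, and all assume nearly balanced parameters.

\subsection{Two rhythms on five nodes}

Take the cycle $1\to2\to3\to1$, and add the edges $\{1,2,3\}\to4\to5\to\{1,2,3\}$. Then $p=(1,1,1,3,3)/9$, and the frequencies are $\sqrt3$ and $3\sqrt{3/5}$. The weights are $w_1=1$ and $w_2=1-4\mu_0/25$, and $\Pi$ is the triangle
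\[
r_1,r_2\ge0,\qquad \sqrt{2/3}\,r_1+\sqrt{2/15}\,r_2\le1/9 .
\]
Both nonzero vertices are local maxima. In the first attracting set, neurons $1,2,3$ take turns while $4$ and $5$ are nearly constant. In the second, neurons $1,2,3$ are nearly synchronous and take turns with $4$ and $5$.

In this example all neurons participate, but that is not typical. The bipartisan set of a random tournament contains on average half of the nodes \cite{FRe}, and by Theorem~\ref{thm:peaks}(i) the others are nearly silent in every attractor.

\subsection{A sequence that runs against the edges}

For $G_n$ we have $\M=\{1,3,\dots,n-2\}$ and $\omega_k=\cot(\pi k/2n)$. In wave $k$, neuron $j$ is followed by neuron $j+k^{-1}$. Theorem~\ref{thm:waves} gives the following stable limit cycles.
\[
\begin{array}{c|cc|ccc}
&\multicolumn{2}{c|}{G_5}&\multicolumn{3}{c}{G_7}\\ \hline
k&1&3&1&3&5\\
\omega_k&3.08&0.73&4.38&1.25&0.48\\
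\text{sequence}&12345&13524&1234567&1642753&1473625
\end{array}
\]
For $G_5$ we find two cycles, and two attractors were observed in \cite{MDIC} at $\eta=1/11$. For $G_7$, the first and last sequences are the two reported there on seven nodes, at $\eta=1/3$. The middle sequence was not reported. In it each neuron is followed by one of its \emph{in}-neighbors, since $G_7$ has the edges $1\leftarrow6\leftarrow4\leftarrow2\leftarrow7\leftarrow5\leftarrow3\leftarrow1$.

\subsection{Network engineering and discussion}

Taking $b=7$ in Theorem~\ref{thm:many} gives at least $3^{n/7}$ attracting sets on $n=7a$ nodes. Each block independently plays one of the three sequences above. Taking $a=3$ and a different sequence in each block gives a network of $21$ neurons whose activity nearly fills a three-dimensional torus. None of this is visible in the degree profile or the fixed point, which are the same for all regular tournaments of a given size.

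Our proofs use compactness and give no explicit bound on $\eta$. In particular, they do not prove that the Gaudi attractor exists at the parameters of \cite{MDIC}, although they suggest that it is a modulated form of the wave $13524$. For peaks of dimension at least two we locate the attracting set, but do not determine whether its dynamics are quasiperiodic, periodic with a long period, or chaotic.

\section{Proofs}\label{sec:proofs}

We usually argue along an arbitrary balanced sequence, suppress its index, and pass to subsequences freely. Constants $C$ and $O(\cdot)$ are independent of the parameters and of the trajectory. A dot denotes $d/dt$, and a prime denotes $d/d\tau$, where $\tau=\kappa t$. From now on trajectories are written as functions of $\tau$.

\subsection{The threshold as a constraint force}

Since $[y]_+=y+[-y]_+$, equations \eqref{eq:ctln} and \eqref{eq:W} give
\begin{equation}\label{eq:slow}
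x'=Kx+\eta x-\ell\one+g,\qquad
\ell=\frac{(1+\gamma)\Sigma-1}\kappa,\qquad g=\frac{[-Wx-\one]_+}\kappa .
\end{equation}
On $X$ we have $\ell=O(1)$, and $Wx+\one=x+\kappa(Kx+\eta x-\ell\one)=x+O(\kappa)$. Hence
\begin{equation}\label{eq:bounds}
0\le g_i\le C,\qquad g_i>0\ \Rightarrow\ x_i=O(\kappa),\qquad x'=O(1),\qquad \Sigma-1=\eta\mu\ell+O(\eta^2).
\end{equation}

Our first inequality compares two trajectories. It adapts the usual monotonicity computation for projection networks (see \cite{XW}). Put $\|d\|^2=(1-\gamma)|d|^2+(1+\gamma)(\one^Td)^2$.

\begin{lemma}\label{lem:pair}
Let $x,\tilde x$ be trajectories in $X$, let $d=\tilde x-x$, and let $g$ belong to $x$. Then $g_i(\dot d_i+d_i)\ge0$ for all $i$, and
\begin{equation}\label{eq:pair}
\frac d{dt}\|d\|^2+|\dot d|^2+2(\one^Td)^2+2\kappa\sum_ig_i(\dot d_i+d_i)\le C\gamma\|d\|^2 .
\end{equation}
Moreover, for fixed $T$ we have $\int_0^{T/\eta}\ip gx\,d\tau=O(\kappa)$.
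\end{lemma}

\begin{proof}
Let $\phi=[Wx+\one]_+$, so that $\phi_ig_i=0$, and define $\tilde\phi,\tilde g$ likewise. We have
\[
\dot d+d=\tilde\phi-\phi,\qquad \dot d+(I-W)d=\kappa(\tilde g-g).
\]
In particular $g_i(\dot d_i+d_i)=g_i\tilde\phi_i\ge0$. The inner product of the two equations is
\[
\tfrac12\tfrac d{dt}\|d\|^2+|\dot d|^2-\kappa\ip{\dot d}{Kd}+(1+\gamma)(\one^Td)^2-\gamma|d|^2
=-\kappa\ip{\tilde\phi}g-\kappa\ip\phi{\tilde g}.
\]
Now \eqref{eq:pair} follows from $2\kappa\ip{\dot d}{Kd}\le|\dot d|^2+\kappa^2|Kd|^2$ and \eqref{eq:scales}.

Next let $\tilde x$ be the translate of $x$ by a time $s$ in the variable $t$, so that $d=O(\kappa s)$. Integrate \eqref{eq:pair}, divide by $s^2$, and let $s\to0$. Since $\dot x$ is Lipschitz, Fatou's lemma gives $\int_0^{T/\gamma}|\ddot x|^2dt=O(\kappa^2)$. On the open set where $g_i>0$ we have $\dot x_i=-x_i$, so $\ddot x_i=x_i$. By Cauchy--Schwarz,
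\[
\int_0^{T/\eta}\ip gx\,d\tau\le C\kappa\int_0^{T/\gamma}|\ddot x|\,dt=O(\kappa^2\gamma^{-1/2})=O(\kappa).\qedhere
\]
\end{proof}

We also need to compare a trajectory with a curve in $p+\Z$. For $c\in\Z$, let $f^\circ(c)\ge0$ have entries $f_i(c)$ outside $\sigma$ and $0$ on $\sigma$. By the definitions,
$Ac=K(p+c)-\lambda(c)\one+f^\circ(c)$.
Suppose $c(\tau)$ is a Lipschitz curve in $\Z$ with $c'=Ac+\eta u$, and let $d=x-p-c$. Subtracting from \eqref{eq:slow}, and using $\ip d{Kd}=0$ and $\ip{f^\circ(c)}{p+c}=0$, we obtain
\begin{equation}\label{eq:compare}
\tfrac12(|d|^2)'=-(\ell-\lambda(c))(\Sigma-1)+\eta\ip{x-u}d+\ip gx-\ip g{p+c}-\ip{f^\circ(c)}x .
\end{equation}
The last two terms are nonpositive. Taking $u=0$ and using \eqref{eq:bounds}, we get
\begin{equation}\label{eq:short}
|x(\tau)-p-e^{\tau A}c|^2\le|x(0)-p-c|^2+C\eta\tau\qquad(c\in\Z,\ \tau\ge0).
\end{equation}

\begin{lemma}\label{lem:limit}
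Along a balanced sequence, take trajectories that lie in $X$ for $\tau\ge-L$, where $L\to\infty$. Then there are a subsequence and a point $y\in\Z$ such that $x\to p+e^{\tau A}y$ locally uniformly on $\RR$, and $\ell\to\lambda(e^{\tau A}y)$ weakly in $L^2_{\rm loc}$.
\end{lemma}

\begin{proof}
By \eqref{eq:bounds}, we may assume that $x$ converges locally uniformly and that $\ell,g$ converge weakly. The limits, denoted by the same letters, are bounded on $\RR$ and satisfy
\begin{equation}\label{eq:limit}
x'=Kx-\ell\one+g,\qquad x\ge0,\quad\one^Tx=1,\quad g\ge0,\quad\ip gx=0 .
\end{equation}
For a solution of $c'=Ac$ in $\Z$, the calculation \eqref{eq:compare} now reads
\begin{equation}\label{eq:mono}
\tfrac12(|x-p-c|^2)'=-\ip g{p+c}-\ip{f^\circ(c)}x\le0 .
\end{equation}
So $\dist(x,p+\Z)$ is nonincreasing. The choice $c=0$ shows that $\sum_{i\in\sigma}g_i+\sum_{i\notin\sigma}x_i$ is integrable over $\RR$.

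Take a limit of translates of $(x,\ell,g)$ toward $\tau=-\infty$. This is a solution $(\bar x,\bar\ell,\bar g)$ of \eqref{eq:limit} with $\bar g=0$ on $\sigma$ and $\bar x=p+z$, where $z(\tau)\in V$. The equations indexed by $\sigma$ give $\bar\ell=\lambda(z)$ and $z'=Az$. The others give $f_i(z)=\bar g_i\ge0$ for $i\notin\sigma$. Hence $z(\tau)\in\Z$. The nonincreasing function $\dist(x,p+\Z)$ therefore tends to $0$ at $-\infty$, and so it vanishes identically.

For any $\tau_0$ we can now use \eqref{eq:mono} with $c(\tau_0)=x(\tau_0)-p$. It follows that $x=p+e^{\tau A}y$ for some $y\in\Z$. Then $|x-p|$ is constant, so $g=0$ on $\sigma$ by \eqref{eq:mono} with $c=0$. Summing \eqref{eq:limit} over $\sigma$ gives $\ell=\lambda(e^{\tau A}y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}

A sequence of counterexamples to (i), translated in time, would contradict Lemma~\ref{lem:limit}.

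For (ii), take a balanced sequence, points $z\in\Z$, and trajectories with $|x(0)-p-z|\to0$. Put $c(\tau)=e^{\tau A}\Phi_{\eta\tau}(z)$ and $d=x-p-c$. We must show that $d\to0$ uniformly on $[0,T/\eta]$. By \eqref{eq:flow} and $\TT$-invariance, $c'=Ac+\eta(Hc-\nu)$, where $\nu\in N(c)$ is bounded. Equations \eqref{eq:compare} and \eqref{eq:bounds} give
\begin{equation}\label{eq:gronwall}
\tfrac12(|d|^2)'\le\eta\big(|d|^2+E+\ip\nu d+O(\eta)\big)+\ip gx,
\end{equation}
where
\[
E=-\mu\ell\,(\ell-\lambda(c))+\ip{p+(I-H)c}d
\]
is bounded. Because $\nu$ is a normal vector, $\ip\nu d\le C\dist(x,p+\Z)$. By (i), this bound is $o(1)$ uniformly for $\tau\ge\eta^{-1/2}$.

It remains to average $E$. For $y,v\in\Z$ and $R\in\TT$, put
\[
F_{y,v}(R)=-\mu_0\lambda(Ry)\lambda(R(y-v))+\ip p{R(y-v)}+\ip{(I-H)v}{y-v}.
\]
Since $A$ is invertible, $\int_\TT R\,dR=0$. The definition of $H$ then gives
\[
\int_\TT F_{y,v}\,dR=-\ip{(I-H)(y-v)}{y-v}\le0 .
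\]
Fix $\beta>0$. Time averages along $e^{\tau A}$ converge to Haar averages. So there is $L$ such that the mean of $F_{y,v}(e^{\tau A})$ over $[0,L]$ is at most $\beta/2$, for all $y,v\in\Z$.

We claim that, late in the sequence, the mean of $E$ over every interval $[\tau_0,\tau_0+L]$ with $\tau_0\ge\eta^{-1/2}$ is at most $\beta$. Otherwise, translate offending intervals to $[0,L]$. Along a subsequence, $c\to e^{\tau A}v$, and Lemma~\ref{lem:limit} gives $x\to p+e^{\tau A}y$ and $\ell\rightharpoonup\lambda(e^{\tau A}y)$. Since $\int\ell^2$ is weakly lower semicontinuous, the upper limit of the means of $E$ is at most the mean of $F_{y,v}(e^{\tau A})$. This is a contradiction.

Thus $\eta\int_0^\tau E\le\beta T+o(1)$, uniformly for $\tau\le T/\eta$. Integrating \eqref{eq:gronwall} and using Lemma~\ref{lem:pair}, we find
\[
|d(\tau)|^2\le2\beta T+o(1)+2\eta\int_0^\tau|d|^2 .
\]
Gronwall's inequality gives $|d|^2\le(2\beta T+o(1))e^{2T}$, and $\beta$ was arbitrary.\qed

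\subsection{Proofs of Theorem~\ref{thm:peaks} and Corollary~\ref{cor:polytope}}

\begin{proof}[Proof of Theorem~\ref{thm:peaks}]
(i) A fixed point exists by Brouwer's theorem applied to $x\mapsto[Wx+\one]_+$ on $[0,1]^n$, and all fixed points lie in $X$. Since $A$ is invertible, Lemma~\ref{lem:limit} shows that fixed points satisfy $x\to p$ and $\ell\to0$. Hence $g\to-Kp$. So eventually $x_i>0$ on $\sigma$, while outside $\sigma$ we have $g_i>0$ and therefore $x_i=0$.

Suppose there were two fixed points, and let $d$ be their difference, scaled to unit length. Then $d$ is supported on $\sigma$, and $(I-W)d$ vanishes on $\sigma$. By \eqref{eq:W}, $\one^Td=O(\kappa)$ and $P(K+\eta I)d=0$. A limit of these vectors is a unit vector in $\ker A$, which is impossible.

The claim about neurons outside $\sigma$ follows from Theorem~\ref{thm:avg}(i). The claim about time averages follows by applying Lemma~\ref{lem:limit} to consecutive intervals of a fixed large length $L$, since the mean of $e^{\tau A}y$ over $[0,L]$ is $O(1/L)$.

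\medskip
(ii) A peak $\Lambda$ has a neighborhood in $\Z$ with no other critical points, on which $Q\le Q(\Lambda)$. Equality holds only on $\Lambda$, because local maxima are critical. So $Q(\Lambda)-Q$ is a strict Lyapunov function, and $\Lambda$ is asymptotically stable for $\Phi$. It therefore attracts compact subsets of its basin uniformly. Choose $\rho_0$ so that, for each peak, the basin contains its closed $2\rho_0$-neighborhood in $\Z$. Distinct peaks are then more than $2\rho_0$ apart.

Let $U=\{x\in X:\dist(x,p+\Lambda)\le\rho_0\}$. By \eqref{eq:short} and Theorem~\ref{thm:avg}(i), at time $\tau=\eta^{-1/2}$ every trajectory from $U$ is within $o(1)$ of some $p+z$, where $z\in\Z$ and $\dist(z,\Lambda)\le2\rho_0$. By Theorem~\ref{thm:avg}(ii), there is $T$ such that all these trajectories are within $\rho$ of $p+\Lambda$ for $T\le\eta\tau\le2T$. In particular they are back in $U$, and by iteration the bound holds for all $\eta\tau\ge T$.

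Let $\A_\Lambda$ be the $\omega$-limit set of the set $U$. It is compact and invariant, lies within $\rho$ of $p+\Lambda$, and attracts $U$ uniformly. By Lemma~\ref{lem:slab} we have $|\Sigma-1|<3\kappa$ on $\A_\Lambda$, so $U$ is a neighborhood of it in the orthant. This proves (ii). Note that $\A_\Lambda$ does not depend on $\rho$. Theorem~\ref{thm:avg}(ii) also gives the following fact, which we use later.
\begin{itemize}
\item[$(*)$] If $B\subset\Z$ is a compact subset of the basin of $\Lambda$ for $\Phi$, then points of $X$ within $o(1)$ of $p+B$ enter $U$, and so are attracted to $\A_\Lambda$.
\end{itemize}

(iii) Put $\tilde Q(x)=Q(P(x-p))$, and let $v$ be any number that is not a critical value of $Q$. On the compact set $\{z\in\Z:Q(z)\ge v\}$ we have $Q\circ\Phi_1>v$. Apply Theorem~\ref{thm:avg}(ii) for $1\le\eta\tau\le2$ and iterate. We find $\beta>0$ such that, for nearly balanced parameters,
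\begin{itemize}
\item[$(**)$] if a trajectory in $X$ stays within $\beta$ of $p+\Z$ and $\tilde Q(x(0))\ge v$, then $\tilde Q(x(\tau))\ge v$ for all $\tau\ge1/\eta$.
\end{itemize}
By Theorem~\ref{thm:avg}(i), every trajectory eventually satisfies the distance condition.

Now take $\omega$-limit sets of trajectories along a balanced sequence. A subsequence converges in the Hausdorff metric to a compact connected set $p+\Omega$. By Lemma~\ref{lem:limit}, $\Omega$ is a $\TT$-invariant subset of $\Z$. If $Q$ were not constant on $\Omega$, we could choose a noncritical value $v$ strictly between its minimum and maximum. The trajectories would then visit both $\{\tilde Q>v\}$ and $\{\tilde Q<v\}$ at arbitrarily late times, contrary to $(**)$. So $Q$ is constant on $\Omega$.

For $z\in\Omega$, Theorem~\ref{thm:avg}(ii) and invariance give $\Phi_1z\in\Omega$. Hence $Q(\Phi_1z)=Q(z)$, and $z$ is critical. Thus $\Omega$ lies in one critical component and contains a $\TT$-orbit. Since the sequence was arbitrary, (iii) follows.

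\medskip
(iv) Choose $z\in\Z$ within $\rho$ of $\Lambda$ with $Q(z)>Q(\Lambda)$, and a noncritical value $v$ strictly between these numbers. By \eqref{eq:short} and Theorem~\ref{thm:avg}(i), the trajectory from $p+z$ stays within $o(1)$ of $p+\Z$. By $(**)$, we have $\tilde Q\ge v$ on its $\omega$-limit set. Now apply (iii) with a sufficiently small radius.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polytope}]
By Kronecker's theorem, $\TT$ rotates the planes $V_k$ independently. Hence
\[
\min_{R\in\TT}f_i(Rz)=f_i(0)-\sum_ka_{ik}r_k,\qquad Q(z)=\sum_kw_kr_k^2 .
\]
The map $z\mapsto r$ from $\Z$ onto $\Pi$ is continuous and open, so local maxima correspond. A local maximum $r^*$ of a strictly convex function on a polytope is a vertex, and the derivative along each edge leaving it is strictly negative. Therefore $\sum_kw_kr_k(r_k^*-r_k)>0$ for all $r\ne r^*$ in $\Pi$ near $r^*$. If $z$ lies over $r$, and $c$ lies over $r^*$ with the same phases, this sum equals $\ip{Hz}{c-z}$. So $z$ is not critical, and the torus over $r^*$ is a whole critical component.

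Finally, suppose all $a_{ik}>0$, and let $r^*$ be the nonzero vertex on the $k$th axis. A constraint that is tight at $r^*$ gives $\sum_{l\ne k}r_l\le C(r_k^*-r_k)$ on $\Pi$. Moving away from $r^*$ thus lowers $w_kr_k^2$ to first order and raises the other terms only to second order. So $r^*$ is a local maximum.
\end{proof}

\subsection{The arithmetic of circulant tournaments}

The following criterion is classical in the theory of complex multiplication \cite{Kub}. We include a proof.

\begin{lemma}\label{lem:arith}
Condition \eqref{eq:char} implies that the $\omega_k$, $k\in\M$, are linearly independent over $\QQ$. It holds for $S=\{1,\dots,m\}$, and for a proportion of all $S$ that tends to $1$ as the prime $n$ grows.
\end{lemma}

\begin{proof}
Let $\psi=1$ on $S$ and $\psi=-1$ on $-S$, so that $\ii\omega_k=\sum_{s\ne0}\psi(s)\zeta^{sk}$. Extend the coefficients of a rational relation to an odd function $\alpha$ on $\ZZ_n^\times$. Since $\zeta,\dots,\zeta^{n-1}$ are linearly independent over $\QQ$, the multiplicative convolution $\alpha*\psi$ vanishes. By \eqref{eq:char}, $\alpha$ is orthogonal to all odd characters, so $\alpha=0$.

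For odd $\chi$, the number $B_\chi=\frac1n\sum_{s=1}^{n-1}s\chi(s)$ is nonzero, being a nonzero multiple of $L(1,\bar\chi)$ \cite[Chapter 4]{Was}. The substitution $s\mapsto2s$ in this sum gives $\sum_{s=1}^m\chi(s)=(\bar\chi(2)-2)B_\chi\ne0$.

For random $S$, the sum in \eqref{eq:char} consists of $m$ nonzero numbers with independent random signs. It vanishes with probability $O(m^{-1/2})$, by the Littlewood--Offord bound of Erd\H os \cite{Erd} applied to a generic real projection. Characters of the same order are Galois conjugate, so there is at most one event for each divisor of $n-1$. There are $n^{o(1)}$ divisors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:waves}}

Sums over $l$ below run over $\M$. We have $p=\one/n$ and
\[
x_j=\frac1n\Big(\Sigma+\operatorname{Re}\sum_l\hat x_l\zeta^{-jl}\Big),\qquad |Px|^2=\frac1{2n}\sum_l|\hat x_l|^2 .
\]
The rotation $e^{\tau A}$ multiplies $\hat z_l$ by $e^{\ii\omega_l\tau}$. By Lemma~\ref{lem:arith}, $\Z=\{z:\sum_l|\hat z_l|\le1\}$. Fix $k\in\M$. The circle $\Gamma=\{c\in\Z:|\hat c_k|=1\}$ is a component of the set of global maxima of $Q=|z|^2$, so it is a peak. Let $\A=\A_\Gamma$.

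\paragraph{The basin.}
Put $r_l=|\hat z_l|$. The solution of \eqref{eq:flow} has constant phases. Its amplitudes satisfy $dr_l/ds=r_l$ until their sum is $1$. After that, zero amplitudes stay zero and the others satisfy
\[
\frac{dr_l}{ds}=r_l-\frac1{\#\{h:r_h>0\}},
\]
since the subtracted vector is normal to $\Z$ and the sum remains $1$. If $r_k$ is strictly the largest amplitude, each difference $r_k-r_l$ grows exponentially until $r_l=0$. So the compact set
\[
B=\Big\{z\in\Z:\ \sum_lr_l\ge\tfrac12,\ \ r_k\ge(1+\rho)r_l\text{ for }l\ne k\Big\}
\]
lies in the basin of $\Gamma$. By $(*)$, $\A$ attracts all $x\in X$ with $Px\in B$. If instead $0<\sum_l|\hat x_l|<1/2$, then $g=0$ by \eqref{eq:bounds}, and all amplitudes grow by the factor $e^{\eta\tau}$ until their sum is $1/2$. This proves (ii), once we know that $\A$ is a periodic orbit.

\paragraph{Contacts.}
From now on all trajectories lie in $\A$, which is within $o(1)$ of $p+\Gamma$. Write $z=Px$, so that $z'=Az+\eta z+Pg$. When $g_j>0$ we have $z_j=-1/n+O(\kappa)$. Hence, with $|g|_1=\sum_jg_j$,
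\begin{equation}\label{eq:energy}
\tfrac12(|z|^2)'=\eta|z|^2-\big(\tfrac1n+O(\kappa)\big)|g|_1 .
\end{equation}

A \emph{contact} of $c\in\Gamma$ is a pair $(j,\tau)$ with $(p+e^{\tau A}c)_j=0$. With $\Delta=2\pi/(n\omega_k)$, the contacts at nonnegative times are
\[
(j_q,\tau_q)=(j_0+qk^{-1},\ \tau_0+q\Delta),\qquad q=0,1,2,\dots,\qquad 0\le\tau_0<\Delta .
\]
Let $d\in V$ be orthogonal to $Ac$, so that $\hat d_k=\alpha\hat c_k$ with $\alpha$ real. For suitable phases $\varphi_l$,
\[
u_q(d):=n\,(e^{\tau_qA}d)_{j_q}=-\alpha+\sum_{l\ne k}|\hat d_l|\cos(\varphi_l+q\vartheta_l),\qquad
\vartheta_l=\frac{2\pi}n\Big(\frac{\omega_l}{\omega_k}-lk^{-1}\Big).
\]
The numbers $1$ and $\vartheta_l/2\pi$, $l\ne k$, are linearly independent over $\QQ$. So the points $\varphi+q\vartheta$ equidistribute in the $(m-1)$-torus, uniformly in $\varphi$. This has two consequences, both uniform in $c$ and $d$.
\begin{itemize}
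\item[(E1)] There is $q_0$ such that $u_q(d)\le-\alpha-\frac12\sum_{l\ne k}|\hat d_l|$ for some $q\le q_0$.
\item[(E2)] For each $\beta>0$ and all sufficiently large $N$, if $d\ne0$, then $u_q(d)=0$ for fewer than $\beta N$ of the indices $q<N$.
\end{itemize}
For (E1), wait until all the cosines are at most $-1/2$. For (E2), normalize $|d|=1$. The function $F(\varphi)=-\alpha+\sum_{l\ne k}|\hat d_l|\cos\varphi_l$ vanishes only on a null set. By Dini's theorem, the mean of $[1-h|F|]_+$ over the torus tends to $0$ as $h\to\infty$, uniformly in $d$. For fixed $h$ these functions are equicontinuous, so equidistribution applies to them uniformly.

\paragraph{Step 1: $\A$ is within $O(\eta)$ of $p+\Gamma$.}
Let $D=\dist(z,\Gamma)$ and $L=(q_0+1)\Delta$. Given a trajectory, let $J=\int_0^L|g|_1\,d\tau$. Write $z(0)=c+d$, where $c$ is the nearest point of $\Gamma$, so that $d\perp Ac$. On $[0,L]$ we have $z(\tau)=e^{\tau A}z(0)+O(\eta+J)$. At the contact given by (E1), the inequality $x_{j_q}(\tau_q)\ge0$ yields
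\[
\alpha+\tfrac12\sum_{l\ne k}|\hat d_l|\le C(\eta+J).
\]
It follows that $|\alpha|+\frac12\sum_{l\ne k}|\hat d_l|\le-2\alpha+3C(\eta+J)$. So $\alpha\le-\beta_1|d|+O(\eta+J)$ for a constant $\beta_1>0$.

Where $g_j>0$ we have $(z-e^{\tau A}c)_j\le C\kappa$, because $(e^{\tau A}c)_j\ge-1/n$. Hence, on $[0,L]$,
\[
\tfrac12\big(|z-e^{\tau A}c|^2\big)'=\ip{\eta z+g}{z-e^{\tau A}c}
\le\eta\Big(\frac\alpha{2n}+|d|^2+O(\eta+J)\Big)+C\kappa|g|_1 .
\]
Since $|d|=D(0)=o(1)$ and $\kappa\le3\eta$, integration gives
\[
D(L)^2\le D(0)^2-\beta_2\eta D(0)+C_1\eta(\eta+J)
\]
for constants $\beta_2,C_1>0$. By \eqref{eq:energy}, $J\le C\eta+n(|z(0)|^2-|z(L)|^2)$. Therefore the function
\[
\Psi=D^2+nC_1\eta\Big(|z|^2-\frac1{2n}\Big)=D^2+O(\eta D)
\]
satisfies $\Psi(L)\le\Psi(0)-\beta_2\eta D(0)+C\eta^2$.

Since $\A$ is compact and invariant, we can choose a trajectory with $\Psi(L)=\max_\A\Psi$. For this trajectory the last inequality forces $D(0)=O(\eta)$, and so $\max_\A\Psi\le C\eta^2$. Hence $D=O(\eta)$ throughout $\A$.

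\paragraph{Step 2: the threshold acts at a positive fraction of the contacts.}
We have
\[
\hat x_k'=(\ii\omega_k+\eta)\hat x_k+2\sum_jg_j\zeta^{jk}.
\]
If $g_j>0$, then $x_j=o(1)$, so $\hat x_k\zeta^{-jk}=-1+o(1)$. Thus $(\arg\hat x_k)'=\omega_k+o(1)$. Every trajectory in $\A$ therefore crosses the compact set
\[
Y=\{x\in\A:\ \hat x_k\text{ is real and positive}\}.
\]
The first-return map is a bijection of $Y$, with return time $n\Delta+o(1)$.

Let $c_*\in\Gamma$ have $k$th Fourier coefficient $1$. By Step 1, $Y$ is within $O(\eta)$ of $p+c_*$. By \eqref{eq:short}, trajectories starting in $Y$ converge to $p+e^{\tau A}c_*$ on bounded intervals. Since $n$ is odd, the contacts of $c_*$ occur at $\tau_q=(q+\frac12)\Delta$. By \eqref{eq:bounds}, on a bounded interval $g$ vanishes except within $o(1)$ of these times, and near $\tau_q$ only $g_{j_q}$ can be nonzero.

Let $J_q=\int_{q\Delta}^{(q+1)\Delta}|g|_1\,d\tau$. Step 1 and \eqref{eq:energy} give
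\[
J_q\le C\eta,\qquad \sum_{q<N}J_q\ge(\beta_3N-C)\eta,
\]
with constants $C,\beta_3>0$ independent of $N$. Choose $\beta>0$ with $\beta(C+1)<\beta_3/2$. For large $N$ it follows that
\begin{equation}\label{eq:many}
J_q\ge\beta\eta\quad\text{for at least $\beta N$ of the indices }q<N .
\end{equation}
Fix a multiple $N$ of $n$ for which both \eqref{eq:many} and (E2) hold.

\paragraph{Step 3: $Y$ is a single point.}
Suppose that along a balanced sequence $Y$ has diameter $b>0$ in the norm $\|\cdot\|$. By Step 1, $b=O(\eta)$. Since the return map is onto, there are trajectories $x,\tilde x$ starting in $Y$ whose $(N/n)$th returns $x(\tau_*)$ and $\tilde x(\tilde\tau_*)$ are at distance $b$. Put $\xi=(\tilde x-x)/b$. Then $\|\xi(0)\|\le1$, and $e^{-C\eta\tau}\|\xi\|^2$ is nonincreasing by Lemma~\ref{lem:pair}.

We first check that $\xi$ loses almost no length. Within $\Delta/4$ of the time $N\Delta$, the threshold is inactive on both trajectories. There $\kappa\ell'=(1+\gamma)(\eta\Sigma-n\ell)$, so $\ell=o(1)$ at times $N\Delta+o(1)$. At those times both velocities are $Ac_*+o(1)$. Hence, with $s=(\tilde\tau_*-\tau_*)/b$,
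\[
\frac{\tilde x(\tilde\tau_*)-x(\tau_*)}b=\xi(\tau_*)+s\,\big(Ac_*+o(1)\big).
\]
The left side has norm $1$ and $\xi(\tau_*)$ is bounded, so $s$ is bounded. Differences of points of $Y$ are orthogonal to $Ac_*$, for both $|\cdot|$ and $\|\cdot\|$. It follows that $\|\xi(\tau_*)\|\ge1-o(1)$.

Consequently $\|\xi\|\to1$ uniformly on $[0,\tau_*]$. Integrating \eqref{eq:pair} over $0\le t\le\tau_*/\kappa$, we obtain
\begin{equation}\label{eq:noloss}
\int|\dot\xi|^2dt=o(1),\qquad\int(\one^T\xi)^2dt=o(1),\qquad
\int\kappa g_j(\dot\xi_j+\xi_j)\,dt=o(b)=o(\eta),
\end{equation}
where all the integrands are nonnegative. The interval has length at least $1$, so the first two estimates imply that $\one^T\xi\to0$ uniformly. Hence $|P\xi|\to1$ uniformly.

Next we identify the limit of $\xi$. We have
\[
(P\xi)'=(A+\eta I)P\xi+P(\tilde g-g)/b .
\]
The last term vanishes outside intervals of length $o(1)$ around the $N$ contact times. On the interval around $\tau_q$ it is a multiple of $P\mathbf e_{j_q}$, where $\mathbf e_j$ is a standard basis vector. On that interval, $P\xi$ therefore stays within $o(1)$ of a line, and also within $o(1)$ of the unit sphere. A line meets the sphere in at most two points, so by continuity $P\xi$ moves by only $o(1)$. Along a subsequence, then, $\xi\to e^{\tau A}d$ uniformly on $[0,\tau_*]$, where $d=\lim\xi(0)$ is a unit vector in $V$ orthogonal to $Ac_*$.

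Pass to a further subsequence on which the set of indices in \eqref{eq:many}, for the trajectory $x$, is constant. Take such an index $q$, let $j=j_q$, and integrate over the short interval around $\tau_q$. There $\int\kappa g_j\,dt=J_q$ and $\int(\kappa g_j)^2dt\le C\kappa J_q=O(\eta^2)$. By Cauchy--Schwarz and \eqref{eq:noloss}, $\int\kappa g_j\dot\xi_j\,dt=o(\eta)$. The third estimate in \eqref{eq:noloss} now gives
\[
o(\eta)=\int\kappa g_j\xi_j\,dt=J_q\Big(\frac{u_q(d)}n+o(1)\Big).
\]
Since $J_q\ge\beta\eta$, we get $u_q(d)=0$. This holds for at least $\beta N$ indices, contradicting (E2).

\paragraph{Conclusion.}
For small $\eta$ the set $Y$ is a point, so the attracting set $\A$ is a periodic orbit. Its period in $\tau$ is $2\pi/\omega_k+o(1)$, and over one period it is within $o(1)$ of $p+e^{\tau A}c_*$. This gives the two estimates in (i).

The graph automorphism $j\mapsto j+k^{-1}$ preserves $\Gamma$ and $X$, and hence $\A$. It has order $n$, so it acts on $\A$ as a time shift by a multiple of $T_k/n$. It multiplies $\hat x_k$ by $\zeta$, and $(\arg\hat x_k)'=\omega_k+o(1)$, so the shift is exactly $T_k/n$. This proves (i). The last two assertions of the theorem are part of Lemma~\ref{lem:arith}.\qed

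\subsection{Proof of Theorem~\ref{thm:many}}

Label the $n=ab$ nodes by $(u,j)\in\ZZ_a\times\ZZ_b$, and use subscripts $a,b$ for objects belonging to $G_a$ and $G_b$. Then $K=K_a\otimes\one\one^T+I\otimes K_b$, and every $z\in V$ can be written uniquely as
\[
z_{u,j}=\frac1n\operatorname{Re}\Big(\sum_{h\in\M_a}y_h\,\zeta_a^{-uh}+\sum_{k\in\M_b}v_{u,k}\,\zeta_b^{-jk}\Big).
\]
Under $e^{\tau A}$, the coefficient $y_h$ rotates at $b$ times the frequency $\omega_h$ of $G_a$, and $v_{u,k}$ rotates at the frequency $\omega_k$ of $G_b$.

These $|\M_a|+|\M_b|$ frequencies are linearly independent over $\QQ$. Indeed, after multiplication by $\ii$, a rational relation equates a purely imaginary element of $\QQ(\zeta_a)$ with one of $\QQ(\zeta_b)$. The two fields intersect in $\QQ$, so both elements vanish, and Lemma~\ref{lem:arith} applies. Each coordinate of $z$ involves each frequency only once. Therefore
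\[
\Z=\Big\{\sum_h|y_h|+\sum_k|v_{u,k}|\le1\text{ for all }u\Big\},\qquad
Q=\frac1{2na}\sum_u\Big(\sum_h|y_h|^2+\sum_k|v_{u,k}|^2\Big).
\]

On $\Z$, each term of the outer sum is at most $1$, with equality exactly when one of its coefficients has modulus $1$. For every choice of modes $k(u)\in\M_b$, the $a$-torus
\[
\Lambda=\{z\in\Z:\ |v_{u,k(u)}|=1\text{ for all }u\}
\]
is thus a component of the set of global maxima. By Lemma~\ref{lem:finite} it is a peak. Theorem~\ref{thm:peaks}(i) and (ii) now give one fixed point and $((b-1)/2)^a$ disjoint attracting sets.

If $b>2a$, choose the modes $k(u)$ to be distinct. Then $\Lambda$ is a single $\TT$-orbit. By Theorem~\ref{thm:peaks}(ii) and (iii), applied with a sufficiently small radius, $\A_\Lambda$ and every $\omega$-limit set in it are within Hausdorff distance $\rho$ of $p+\Lambda$.\qed

\end{document}
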